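# CONTROLLABILITY AND UNIQUENESS OF VISCOSITY SOLUTIONS FOR EXIT TIME PROBLEMS WITH GENERIC HÖLDER CONTROL FIELDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider undiscounted exit time problems for systems $\dot x=b(x)+a_1X_1(x)+\dots+a_mX_m(x)$ with $m\ge2$ unconstrained controls. The vector fields are bounded and only Hölder continuous, with an arbitrary exponent $\alpha\in(0,1)$. Among the tuples $(X_1,\dots,X_m)$ that are bounded away from zero, we find a set, open and dense in the Hölder norm, with the following properties. The driftless system has branching trajectories at every point. It is nevertheless controllable, and it satisfies a two-sided ball-box estimate with transversal exponent $1+\alpha$. For every bounded $\alpha$-Hölder drift, every nonempty closed target, and every continuous Lagrangian that is convex in $a$ and comparable to $1+|a|^2$, the value function is the unique continuous viscosity solution of the Bellman equation that vanishes on the target and is bounded below. Branching, controllability and uniqueness also hold for almost every tuple without common zeros, in the sense of prevalence. The results apply in particular to degenerate eikonal equations.

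## 1. Introduction

This paper concerns uniqueness for the Bellman equation when one control can produce several trajectories. The classical theory excludes this situation by taking the dynamics to be Lipschitz in the state (cf. [2]). Malisoff [13] proved a uniqueness theorem for exit time problems which allows it, and which covers Sussmann's Reflected Brachystochrone Problem. He assumes that the minimal time function is continuous, that the dynamics have a special Lipschitz approximation, and that trajectories can leave the non-Lipschitz set immediately at no extra cost. The last hypothesis cannot hold for nowhere Lipschitz dynamics. It is removed in [13] only for solutions with locally bounded superdifferentials.

Continuity of the minimal time does not suffice, as the following example in the spirit of [7] shows. Fix $\alpha\in(0,1)$. Let $\mathcal C\subset[1,2]$ be a Cantor set so thin that $1/c$ is locally integrable, where $c=\min\{\operatorname{dist}(\cdot,\mathcal C),1\}^\alpha$, and let $g$ be its Cantor function. The $\alpha$-Hölder fields $X_1=(1,0)$ and $X_2=(0,c(x_2))$ have a continuous minimal time function. For the target $\{x_2\le0\}$, each of the functions
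$$w_\theta(x)=\int_0^{x_2}\frac{ds}{c(s)}+\theta g(x_2),\qquad\theta\ge0,$$
is a viscosity solution of $(X_1w)^2+(X_2w)^2=1$ on $\{x_2>0\}$ with zero boundary values. Indeed, $w_\theta$ is a classical solution where $x_2\notin\mathcal C$. Where $x_2\in\mathcal C$, it has no subgradients, and its supergradients annihilate both fields.

We show that such examples are exceptional, however small $\alpha$ is. A typical system of at least two $\alpha$-Hölder control fields without common zeros is controllable, and its Bellman equations have a comparison principle. Here "typical" can mean either an open dense set or almost every system. The explanation is not that typical systems have unique trajectories, since we prove that they branch at every point.

The mechanism is a comparison of two scales. For a typical system, closed loops of length $r$ in control space displace the state by about $r^{1+\alpha}$, in any desired direction. The trajectories produced by one such loop end within $O(r^{1+\alpha+\alpha^2})$ of one another. The controller can therefore correct a deviation much faster than nonuniqueness can create it.

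Generic controllability of smooth pairs of vector fields goes back to Lobry [12]. Smooth fields are not dense in the Hölder norm, so that result gives no information here. The nonsmooth controllability and ball-box theorems of [3, 8, 14] use Lie brackets in a generalized sense, and the theorem of Türeli [16] requires corank one and an additional geometric condition. For Hölder distributions of corank one, Simić [15] proved a lower bound for the control distance with exponent $1/(1+\alpha)$. We prove the matching upper bound for an open dense set of systems, in any corank. The idea that irregularity can improve well-posedness is familiar from regularization by noise [4, 9] and from the study of a single random Hölder field [6]. There the improvement comes from uniqueness of trajectories, which fails in our setting.

Our results have three restrictions. The dynamics are affine in the control. Bounded controls are treated only for driftless systems (cf. Cor. 2.4). Finally, the control fields must not vanish simultaneously, so the Reflected Brachystochrone Problem itself is not covered, and our theorems complement those of [13].

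Section 2 introduces a substitute for the bracket generating condition and states the two main theorems. Section 3 contains the lemmas. In Section 4 we show that the condition implies controllability and uniqueness, and in Section 5 that it is generic. Section 6 gives an explicit example. Section 7 treats the ball-box estimate, approximation of the dynamics, and nonconvex Hamiltonians.

## 2. Notation, definitions, and statements of main results

Fix $N\ge1$, $m\ge2$ and $\alpha\in(0,1)$. We write $|\cdot|$ for Euclidean and operator norms, and $\mathbb B^k$ for the closed unit ball of $\mathbb R^k$. Let $C^\alpha$ be the space of bounded $\alpha$-Hölder maps $X:\mathbb R^N\to\mathbb R^{N\times m}$, with norm $\|X\|_\alpha=\sup|X|+[X]_\alpha$. The columns of $X$ are the control fields. Set
$$\mathcal X=\{X\in C^\alpha:\ \inf_x|X(x)|>0\}.$$
This set is open in $C^\alpha$. The rank of its members may vary from point to point.

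Let $X\in C^\alpha$, and let $b$ be a bounded $\alpha$-Hölder vector field. A *trajectory* for an integrable control $a$ is any absolutely continuous solution of
$$\dot\phi=b(\phi)+X(\phi)a(t).\tag{2.1}$$
Trajectories exist from every initial point, but they need not be unique. We make the following assumption on the Lagrangian.

**(A)** The function $\ell:\mathbb R^N\times\mathbb R^m\to\mathbb R$ is continuous, and convex in $a$. For some $q>1$, the ratio $\ell(x,a)/(1+|a|^q)$ has a positive lower bound, and it is bounded above on $K\times\mathbb R^m$ for each compact $K$.

Given a nonempty closed target $\mathcal T$, the value function is
$$v(x)=\inf\Big\{\int_0^t\ell(\phi,a)\,ds:\ t\ge0,\ a\in L^q,\ \phi\text{ solves (2.1)},\ \phi(0)=x,\ \phi(t)\in\mathcal T\Big\}.$$
The Bellman equation is
$$H(x,Du)=0,\qquad H(x,p):=\max_{a\in\mathbb R^m}\{-(b(x)+X(x)a)\cdot p-\ell(x,a)\}.\tag{2.2}$$
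By (A), the maximum is attained and $H$ is continuous. We write $D^+$ and $D^-$ for the Fréchet super- and subdifferentials.

**Definition 2.1.** Let $G$ be open. A real-valued upper semicontinuous function $u$ is a *subsolution* of (2.2) on $G$ if $H(x,p)\le0$ for all $x\in G$ and $p\in D^+u(x)$. A real-valued lower semicontinuous function $w$ is a *supersolution* on $G$ if $H(x,p)\ge0$ for all $x\in G$ and $p\in D^-w(x)$. A function that is both is a *viscosity solution*.

A *unit control of duration $r$* is a measurable map $a:[0,r]\to\mathbb B^m$. We write $A(t)=\int_0^ta$. Let $T_X(x,y)$ be the infimum of the durations of unit controls for which the driftless system
$$\dot\phi=X(\phi)a(t)\tag{2.3}$$
has a trajectory from $x$ to $y$. We also set
$$I_X(x,a)=\int_0^rX\big(x+X(x)A(t)\big)a(t)\,dt.$$
Suppose $\|X\|_\alpha\le M$. The Hölder condition gives, for every trajectory of (2.3) from $x$ and all $t\le r$,
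$$|I_X(x,a)-X(x)A(r)|\le (Mr)^{1+\alpha},\qquad|\phi(t)-x-X(x)A(t)|\le(Mr)^{1+\alpha}.\tag{2.4}$$
Using it once more, we obtain
$$|\phi(r)-x-I_X(x,a)|\le(Mr)^{1+\alpha+\alpha^2}.\tag{2.5}$$

A *loop* is a unit control with $A(r)=0$. Let $\mathcal L_r$ be the set of loops of duration at most $r$. On loops, $I_X(x,\cdot)$ is additive under concatenation. It changes sign under the reversal $a(t)\mapsto-a(r-t)$.

**Definition 2.2.** We say that $X$ satisfies $(NH_\sigma)$ on a set $K$ if there are $c,r_0>0$ such that
$$\sup_{a\in\mathcal L_r}\xi\cdot I_X(x,a)+r^{1+\alpha}|X(x)^T\xi|\ \ge\ c\,r^{1+\sigma}$$
for all $x\in K$, $0<r\le r_0$ and unit vectors $\xi$. We call $X$ *$\alpha$-nonholonomic* if it satisfies $(NH_\sigma)$ on every compact set for every $\sigma>\alpha$. We call it *uniformly $\alpha$-nonholonomic* if it satisfies $(NH_\alpha)$ on $\mathbb R^N$.

For smooth fields, a square loop of side $r$ gives $I_X=r^2[X_i,X_j](x)+o(r^2)$. Definition 2.2 is thus an analogue of the requirement that the fields and their first brackets span $\mathbb R^N$. It involves neither derivatives nor solutions of differential equations.

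**Definition 2.3.** We call $X$ *branching* if, for every $x$ and every $t>0$, some unit control of duration $t$ produces two different trajectories of (2.3) from $x$.

**Theorem 1.** *Let $X\in C^\alpha$ be $\alpha$-nonholonomic, let $b$ be bounded and $\alpha$-Hölder, let $\ell$ satisfy (A), and let $\mathcal T$ be closed and nonempty.*

1. *For every compact $K$ and every $0<\beta<1/(1+\alpha)$, there is a $C$ such that $T_X(x,y)\le C|x-y|^\beta$ on $K\times K$. If $X$ is uniformly $\alpha$-nonholonomic, then $T_X(x,y)\le C|x-y|^{1/(1+\alpha)}$ whenever $|x-y|\le1$.*
2. *Let $u$ be upper semicontinuous on $\mathbb R^N$, nonpositive on $\mathcal T$, and a subsolution of (2.2) on $\mathbb R^N\setminus\mathcal T$. Let $w$ be lower semicontinuous and bounded below on $\mathbb R^N$, nonnegative on $\mathcal T$, and a supersolution on $\mathbb R^N\setminus\mathcal T$. Then $u\le v\le w$.*
3. *Suppose also that $q<1+1/\alpha$ or that $b=0$. Then $v$ is finite and locally Hölder continuous. It is the only function in $C(\mathbb R^N)$ that is bounded below, vanishes on $\mathcal T$, and is a viscosity solution of (2.2) on $\mathbb R^N\setminus\mathcal T$.*

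The quadratic case $q=2$ is allowed in part 3 for every $\alpha$.

**Theorem 2.** *Let $N\ge1$, $m\ge2$ and $0<\alpha<1$.*

1. *There is an open dense subset of $\mathcal X$ whose members are uniformly $\alpha$-nonholonomic and branching.*
2. *There is a compactly supported Borel probability measure $\mu$ on $C^\alpha$ with the following property. For every $X\in C^\alpha$ and $\mu$-almost every $R$, either $X+R$ vanishes at some point, or it is $\alpha$-nonholonomic and branching. If $m\alpha>1$, the first alternative has probability zero.*

Part 2 expresses prevalence in the sense of [10].

**Corollary 2.4.** *Let $X$ be $\alpha$-nonholonomic, let $\mathcal T$ be closed and nonempty, and let $n$ be continuous with $\inf n>0$. Consider the exit time problem for (2.3) with $|a|\le1$ and running cost $n(x)$. Its value function is the unique viscosity solution of*
$$|X(x)^TDv|=n(x)\quad\text{on }\mathbb R^N\setminus\mathcal T$$
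*that is continuous on $\mathbb R^N$, bounded below, and zero on $\mathcal T$.*

*Proof.* Apply Theorem 1 with $b=0$ and $\ell=(n^2+|a|^2)/2$, so that $2H=|X^Tp|^2-n^2$. We have $\ell\ge n|a|$, with equality when $|a|=n$. By reparametrization, both value functions equal the infimum of $\int n(\phi)|a|\,dt$. ∎

**Remark 2.5.** Part 3 of Theorem 1 can fail for Lipschitz systems, even bracket generating ones. Let $b$ and $X$ be bounded and Lipschitz, $\mathcal T=\{0\}$ and $\ell=1+|a|^2$. Suppose that $X(0)^T\xi=0$ and $\xi\cdot b(0)=1$. If $\xi\cdot x>0$ and a trajectory from $x$ reaches $0$ at time $t$, then
$$0>\int_0^t\xi\cdot\dot\phi\ \ge\ t-C\Big(\int_0^t(1+|a|)\Big)^2\ge\ t-2Ct\int_0^t\ell .$$
Hence $v(x)\ge1/(2C)$, and $v$ is discontinuous at the target. In this respect typical Hölder systems behave better than smooth ones.

## 3. Main lemmas

Throughout Sections 3 and 4, $M\ge1$ is a bound for $\|X\|_\alpha$ and $\|b\|_\alpha$. We use the following published result ([5], Chap. 4, Th. 6.1).

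*Let $F$ be a bounded multifunction on $\mathbb R^k$ with closed graph and nonempty convex values. Let $\varphi:\mathbb R^k\to(-\infty,+\infty]$ be lower semicontinuous. Suppose that $\min_{f\in F(x)}f\cdot p\le0$ for all $x$ and all proximal subgradients $p$ of $\varphi$ at $x$. Then from each $x$ there is a solution of $\dot y\in F(y)$ with $\varphi(y(t))\le\varphi(x)$ for all $t\ge0$.*

We need a local version that includes a running cost.

**Lemma 3.1.** *Let $w$ be real-valued and lower semicontinuous on an open set $G$. Let $F$ be a locally bounded multifunction from $G$ to $\mathbb R^N\times\mathbb R$ with closed graph and nonempty convex values. Assume that*
$$\min_{(f,l)\in F(x)}(f\cdot p+l)\le0\qquad\text{for }x\in G,\ p\in D^-w(x).$$
*Let $G'\Subset G$ be open, and let $x\in G'$. Then there is a solution of $(\dot y,\dot z)\in F(y)$ from $(x,0)$, defined until $y$ reaches $\partial G'$ (or for all time if it does not), along which $w(y(t))+z(t)\le w(x)$.*

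*Proof.* Take a continuous cutoff $\chi\ge0$ with compact support in $G$ and $\chi=1$ on $G'$. Let $\varphi(y,z)=w(y)+z$ for $y$ in a compact neighborhood of $\operatorname{supp}\chi$ in $G$, and let $\varphi=+\infty$ elsewhere. Apply the quoted theorem to $\varphi$ and $\chi F$. ∎

The next lemma holds for every $X\in C^\alpha$. It says that a subsolution satisfies the dynamic programming inequality along at least one trajectory of each control.

**Lemma 3.2.** *Let $u$ be a subsolution of (2.2) on $G$, and let $a\in L^q([0,t])$. Suppose that all trajectories for $a$ from $x$ stay in $G$. Then one of them satisfies*
$$u(\phi(0))\le\int_0^t\ell(\phi,a)\,ds+u(\phi(t)).\tag{3.1}$$

*Proof.* These trajectories form a compact set, so they stay in some open $G'\Subset G$. Let $a_k\to a$ in $L^q$, with each $a_k$ piecewise constant. By the Ascoli–Arzelà theorem, any sequence of trajectories for the $a_k$ from $x$ has a subsequence converging uniformly to a trajectory for $a$. Hence, for large $k$, all trajectories for $a_k$ from $x$ stay in $G'$.

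On each interval where $a_k$ has a constant value $\bar a$, apply Lemma 3.1 with $w=-u$ and $F(y)=\{(b(y)+X(y)\bar a,\,-\ell(y,\bar a))\}$. Concatenation gives a trajectory $\phi_k$ for $a_k$ that satisfies (3.1). Pass to a uniformly convergent subsequence. The costs converge by (A), and $u$ is upper semicontinuous, so the limit satisfies (3.1). ∎

In the next two lemmas we assume that
$$X\text{ satisfies }(NH_{\alpha+\delta})\text{ on }K,\qquad0\le\delta\le\frac{\alpha^2}3,\qquad\beta:=\frac{1-\delta}{1+\alpha}.\tag{3.2}$$
The bound on $\delta$ gives $\beta(1+\alpha+\alpha^2)>1$ and $1-\beta>\delta/\alpha$.

**Lemma 3.3.** *Assume (3.2). There are $C_1\ge1$ and $\rho_0>0$ such that, whenever $x\in K$ and $|e|\le\rho\le\rho_0$, some unit control $a$ of duration $C_1\rho^\beta$ satisfies $|e+I_X(x,a)|\le\rho/8$.*

*Proof.* Define $r$ by $(N+2)(Mr)^{1+\alpha}=\rho/16$, and let $E=\{I_X(x,a):a\in\mathcal L_r\}$. By (2.4), the elements of $E$ have norm at most $(Mr)^{1+\alpha}$. Comparing support functions, we see that $(NH_{\alpha+\delta})$ gives
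$$c\,r^{1+\alpha+\delta}\,\mathbb B^N\subset\overline{\operatorname{co}}\,E+r^{1+\alpha}X(x)\mathbb B^m.$$
Let $k=\lceil\rho/(cr^{1+\alpha+\delta})\rceil$, so that $k\le Cr^{-\delta}$. Then $-e=kh+X(x)d$, where $h\in\overline{\operatorname{co}}\,E$ and $|d|\le kr^{1+\alpha}=o(r)$.

By Carathéodory's theorem, $h$ lies within $(Mr)^{1+\alpha}/k$ of a convex combination $\sum_{i=0}^N\theta_iI_X(x,a_i)$ with $a_i\in\mathcal L_r$. Concatenate $\lfloor k\theta_i\rfloor$ copies of each $a_i$. On the resulting loop, $I_X(x,\cdot)$ differs from $kh$ by at most $(N+2)(Mr)^{1+\alpha}=\rho/16$.

Follow this loop by the constant control $d/|d|$ for time $|d|$. This adds $X(x)d$, with an error of at most $(M|d|)^{1+\alpha}=o(\rho)$. The total duration is at most $kr+|d|\le Cr^{1-\delta}\le C_1\rho^\beta$. Extend the control by zero. ∎

The following is the main estimate. Its conclusion holds for every solution, so it can be combined with Lemma 3.2.

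**Lemma 3.4.** *Assume (3.2). After decreasing $\rho_0$, there is a $C_2\ge1$ with the following property. Let $Z(s,y)$ be measurable in $s$, with $\|Z(s,\cdot)\|_\alpha\le M$, and let $\dot\psi=Z(s,\psi)$. Suppose that $x\in K$ and $|x-\psi(0)|\le\rho\le\rho_0$. Let*
$$r=C_1\rho^\beta,\qquad S\ge C_2\rho^{-\delta/\alpha},\qquad\tau=r/S.$$
*Then there is a control $d$ on $[0,\tau]$ with $|d|\le S$ such that every solution of*
$$\dot y=Z(s,y)+X(y)d(s),\qquad y(0)=x,\tag{3.3}$$
*satisfies $|y(s)-x|\le2Mr$ on $[0,\tau]$ and $|y(\tau)-\psi(\tau)|\le\rho/4$.*

*Proof.* Let $a$ be given by Lemma 3.3 for $e=x-\psi(0)$. Set $d(s)=Sa(Ss)$ and $\gamma(s)=x+X(x)A(Ss)$. We may assume $\rho\le r$. Any solution of (3.3) satisfies $|y-x|\le M\tau+Mr\le2Mr$. It follows that $|y-\psi|\le Cr$ and $|y-\gamma|\le M\tau+Cr^{1+\alpha}$. Now
$$y(\tau)-\psi(\tau)=e+I_X(x,a)+\int_0^\tau[X(y)-X(\gamma)]d\,ds+\int_0^\tau[Z(s,y)-Z(s,\psi)]\,ds.$$
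Therefore
$$|y(\tau)-\psi(\tau)|\le\frac\rho8+Cr(\tau+r^{1+\alpha})^\alpha+C\tau r^\alpha\le\frac\rho8+C'\rho^{1-\delta}S^{-\alpha}+C'\rho^{\beta(1+\alpha+\alpha^2)}.$$
The second term is at most $\rho/16$ if $C_2$ is large. The third is at most $\rho/16$ if $\rho_0$ is small. ∎

When $Z=0$, rescaling time shows that the conclusion also holds with $S=1$.

## 4. Proof of Theorem 1

*Controllability.* Let $K$ be compact, and fix $\delta>0$ as in (3.2), with $K$ replaced by a compact neighborhood of it. Let $x,y\in K$ be close, and put $\rho_k=2^{-k}|x-y|$. Apply Lemma 3.4 repeatedly with $Z=0$, $\psi\equiv y$, $S=1$ and $\rho=\rho_k$, choosing any solution at each step. Step $k$ takes time $C_1\rho_k^\beta$ and ends within $\rho_{k+1}$ of $y$. The concatenated trajectory thus reaches $y$ in time at most $C|x-y|^\beta$. Distant points are joined by chaining along a segment.

Since $\delta$ is arbitrarily small, this proves the first assertion of part 1. In the uniform case we take $\delta=0$ and $K=\mathbb R^N$.

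*The inequality $u\le v$.* We claim that a subsolution $u$ on an open set $G$ satisfies (3.1) along **every** trajectory $\phi:[0,t_1]\to G$ with control $a\in L^q$.

Introduce the time $s(t)=\int_0^t(1+|a|)$. Write $\psi(s(t))=\phi(t)$ and
$$Z(s(t),y)=\frac{b(y)+X(y)a(t)}{1+|a(t)|}.$$
Then $\|Z(s,\cdot)\|_\alpha\le M$ and $\dot\psi=Z(s,\psi)$. In the original time, the solutions of $\dot y=Z+Xd$ are exactly the trajectories for the control
$$\tilde a(t)=a(t)+(1+|a(t)|)\,d(s(t)).$$

Let $K\subset G$ be a compact neighborhood of the trace of $\phi$. Choose $\delta>0$ in (3.2) so small that
$$\vartheta:=\alpha+\beta-1-(q-1)\delta/\alpha>0.$$
This is possible because $\vartheta\to\alpha^2/(1+\alpha)$ as $\delta\to0$. For small $\rho$, set
$$r=C_1\rho^\beta,\qquad S=C_2\rho^{-\delta/\alpha},\qquad\tau=\frac rS,\qquad k=\Big\lfloor\frac{\rho^{1-\alpha}}{2M\tau}\Big\rfloor.$$
Then $k\to\infty$ as $\rho\to0$, and $S^q/k\le C\rho^\vartheta$.

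Divide $[0,s(t_1)]$ into consecutive intervals of length $\tau$ and one shorter remainder. Sort the full intervals by their index modulo $k$. For one class, the corresponding set $E\subset[0,t_1]$ of original times satisfies
$$\int_E(1+|a|)^q\,dt\le\frac1k\int_0^{t_1}(1+|a|)^q\,dt.\tag{4.1}$$

We now construct $d$ and $y$ successively on the intervals of this class and on the gaps they leave, starting from $y(0)=\psi(0)$.

- On a gap we take $d=0$. As long as $|y-\psi|\le\rho$, this distance grows at a rate of at most $M\rho^\alpha$. A gap has length at most $k\tau$, so a distance that starts at or below $\rho/4$ stays at or below $3\rho/4$.
- On an interval of the chosen class we use the control of Lemma 3.4. It brings the distance back to at most $\rho/4$.

At each stage, all solutions remain within $Cr$ of $\psi$, and hence in $K$. At each stage we may therefore select the solution given by Lemma 3.2. (Following a reference motion in this way is an instance of control with a guide, cf. [11].)

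We obtain a trajectory $\tilde\phi$ with $|\tilde\phi-\phi|\le Cr$. Its control satisfies $\tilde a=a$ off $E$, and $1+|\tilde a|\le2S(1+|a|)$ on $E$. Adding the inequalities (3.1), and using (A) and (4.1), gives
$$u(\phi(0))\le\int_0^{t_1}\ell(\tilde\phi,a)\,dt+C\rho^\vartheta\int_0^{t_1}(1+|a|)^q\,dt+u(\tilde\phi(t_1)).$$
Let $\rho\to0$. Dominated convergence and upper semicontinuity prove the claim.

Now take a trajectory from $x\notin\mathcal T$ that first meets $\mathcal T$ at time $t_1$. Apply the claim on $[0,t]$ and let $t\uparrow t_1$. Since $u$ is upper semicontinuous and nonpositive on $\mathcal T$, we get $u(x)\le\int_0^{t_1}\ell$. Thus $u\le v$.

*The inequality $v\le w$.* Set
$$U(x)=\Big\{\frac{\theta\,(1,a)}{\ell(x,a)}:\ a\in\mathbb R^m,\ 0\le\theta\le1\Big\}=\{0\}\cup\big\{(a_0,a'):\ a_0>0,\ a_0\,\ell(x,a'/a_0)\le1\big\}.$$
By (A), these sets are convex and uniformly bounded, and $U$ has closed graph. Let
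$$F(x)=\{(a_0b(x)+X(x)a',\,1):\ (a_0,a')\in U(x)\}.$$
The supersolution inequality, divided by $\ell$ at a maximizing control, is the hypothesis of Lemma 3.1 on $G=\mathbb R^N\setminus\mathcal T$.

Let $x\in G_1\Subset G_2\Subset\cdots$ be an exhaustion of $G$ by open sets, and apply the lemma successively in each $G_k$. Since $w$ is bounded below, each $\partial G_k$ is reached in finite time. We obtain a Lipschitz curve $y$ and increasing times $s_k$ such that
$$y(s_k)\in\partial G_k,\qquad w(y(s_k))+s_k\le w(x).$$
Thus $s_k\to s^*<\infty$, and $y(s_k)$ converges to a point of $\mathcal T$. Lower semicontinuity gives $s^*\le w(x)$.

By Filippov's selection lemma, $\dot y=a_0b(y)+X(y)a'$ for some Borel selection $(a_0,a')(s)\in U(y(s))$. Introduce the time $t(s)=\int_0^sa_0$, and the control $a=a'/a_0$. Because $a'=0$ wherever $a_0=0$, the change of variables formula shows that $y(s)=\phi(t(s))$ for a trajectory $\phi$ of (2.1). Its cost is $\int_{\{a_0>0\}}a_0\,\ell(y,a'/a_0)\,ds\le s^*$. Hence $v(x)\le w(x)$, and part 2 is proved.

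*Continuity.* Suppose first that $q<1+1/\alpha$. Choose $\delta$ so small that $\eta:=1-q(1-\beta)>0$. Let $x,y$ lie in a fixed compact set, with $|x-y|\le\rho$. Apply Lemma 3.4 with $Z=b$, with $\psi$ an integral curve of $b$ from $y$, and with $S=4Mr/\rho$. This value of $S$ is allowed for small $\rho$, since $1-\beta>\delta/\alpha$.

We have $\tau=\rho/(4M)$, so $|\psi(\tau)-y|\le\rho/4$. Every resulting trajectory therefore ends within $\rho/2$ of $y$, at a cost of at most $C\tau S^q\le C\rho^\eta$. If $b=0$, we use $S=1$ instead and get the same statement with $\eta=\beta$.

Iterating with $\rho=2^{-k}|x-y|$ joins $x$ to $y$ at a cost of at most $C|x-y|^\eta$. Hence $v$ is finite and locally $\eta$-Hölder. If $u$ is a subsolution near $y$, we can choose each step by Lemma 3.2. Upper semicontinuity then gives $u(x)\le u(y)+C|x-y|^\eta$. We record this for Section 7.

**Remark 4.1.** Under the hypotheses of part 3, every subsolution of (2.2) on an open set is locally Hölder there. If $b=0$, every exponent below $1/(1+\alpha)$ is admissible.

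*The equation for $v$.* Concatenating trajectories shows that $v$ satisfies (3.1) along every trajectory. Using constant controls and letting $t\to0$, we see that $v$ is a subsolution.

Suppose that $v$ is not a supersolution on $\mathbb R^N\setminus\mathcal T$. Then there are a closed ball disjoint from $\mathcal T$, a $C^1$ function $\varphi$, and $\theta>0$ such that $H(\cdot,D\varphi)\le-\theta$ on the ball, and $v-\varphi$ attains its minimum over the ball at the center $x$. For $\varepsilon\le1$, the controls of $\varepsilon$-optimal trajectories from $x$ are bounded in $L^q$. These trajectories therefore stay in the ball for a time $t_0>0$ that is independent of $\varepsilon$. Hence
$$v(x)+\varepsilon\ge\int_0^{t_0}\ell\,dt+v(\phi(t_0))\ge v(x)+\int_0^{t_0}\big(\ell+D\varphi\cdot\dot\phi\big)\,dt\ge v(x)+\theta t_0.$$
This is impossible for small $\varepsilon$. So $v$ is a viscosity solution, and uniqueness follows from part 2. ∎

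## 5. Proof of Theorem 2

Branching will follow from a two-point version of Definition 2.2. We say that $X$ satisfies $(SP_\sigma)$ on $K$ if there are $c,r_0>0$ such that
$$\sup_{a\in\mathcal L_{|x-y|}}\xi\cdot[I_X(x,a)-I_X(y,a)]\ge c\,|x-y|^{1+\sigma}$$
for all unit vectors $\xi$ and all $x,y\in K$ with $|x-y|\le r_0$.

**Lemma 5.1.** *If $X$ satisfies $(SP_\sigma)$ on every compact set for some $\sigma$ with $\alpha\le\sigma<\min\{1,\alpha+\alpha^2\}$, then $X$ is branching.*

*Proof.* Take two points at a small distance $r>0$ in a fixed compact set, and let $\xi$ be the direction of their difference. Apply to both points a loop that nearly attains the supremum in $(SP_\sigma)$. By (2.4) and (2.5), their new distance $r'$ satisfies
$$r+\tfrac c2r^{1+\sigma}\le r'\le2r.$$
The time used is at most $r\le C\int_r^{r'}s^{-\sigma}ds$. By repetition, one common unit control increases the distance to at least a prescribed small $r_1$, in time at most $Cr_1^{1-\sigma}$. This bound does not depend on the initial distance. For small $r_1$, both points stay near their starting positions.

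Apply this to pairs $(x,y_k)$ with $y_k\to x$ and $y_k\ne x$, extending the controls by zero to the common duration $Cr_1^{1-\sigma}$. Along a subsequence, the controls converge weak-$\star$ and both families of trajectories converge uniformly. The limits are trajectories from $x$ for the same control, and their endpoints are at least $r_1$ apart. ∎

### 5.1. Perturbations at one scale

Let $\varphi(x)=\prod_i(1-|x_i|)_+$. Its integer translates form a partition of unity. Let $\zeta_n$, $n\in\mathbb Z^N$, be independent $N\times m$ matrices, uniformly distributed in the unit ball of the Hilbert–Schmidt norm. For $0<s\le1$, set
$$R_s(x)=\sum_n\varphi(x/s-n)\,\zeta_n.$$
Then $|R_s|\le1$, and $R_s$ has Lipschitz constant at most $C_N/s$. For a matrix field $Y$, a matrix $B$ and a loop $a$, put
$$J(Y;x,B,a)=\int Y(x+BA(t))\,a(t)\,dt.$$
This expression is linear in $Y$, and $I_X(x,a)=J(X;x,X(x),a)$.

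Fix $M\ge1$, $\kappa>0$ and an integer $\nu\ge1$. Set
$$D=9\sqrt N\,\nu,\qquad L=\max\{16\sqrt N\,\nu/\kappa,\ 3D\}.$$
In this subsection, constants $C$ depend only on $N,m,\alpha,M,\kappa,\nu$.

**Lemma 5.2.** *If $\kappa\le|B|\le M$, there are loops $a_1,\dots,a_\nu\in\mathcal L_{Ls}$ with the following property. For every $x$ and every unit vector $\xi$, the random variables $\xi\cdot J(R_s;x,B,a_j)$ are independent, have densities bounded by $C/s$, and involve only those $\zeta_n$ with $|sn-x|\le Ds$.*

*Proof.* Since $m\ge2$, there are orthonormal $e_1,e_2\in\mathbb R^m$ with $|Be_1|=|B|$ and $Be_2\perp Be_1$. We allow $Be_2=0$. Let $\lambda=4\sqrt Ns/|B|$, and consider the squares
$$Q_j=\{z_1e_1+z_2e_2:\ (2j-2)\lambda\le z_1\le(2j-1)\lambda,\ \ 0\le z_2\le\lambda\}.$$
The primitive of $a_j$ runs at unit speed along the $e_1$ axis to $Q_j$, goes once around $\partial Q_j$ counterclockwise, and returns. Its length is $4j\lambda\le Ls$. The outward and return parts cancel in $J$, so
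$$\xi\cdot J(R_s;x,B,a_j)=\sum_n\xi\cdot\zeta_nw_{j,n},\qquad w_{j,n}=\oint_{\partial Q_j}\varphi\Big(\frac{x+Bz}s-n\Big)\,dz\in\mathbb R^m.$$
Since $|Bz|\le8\sqrt N\nu s$ on the squares, only indices with $|sn-x|\le Ds$ occur.

The support of each bump has diameter $2\sqrt Ns<\lambda|Be_1|$. Projecting onto the direction $Be_1$, we see that no bump meets the images of two different squares. This proves independence.

For the same reason, no bump meets the images of both sides of $Q_j$ that are parallel to $e_2$. At most $C_N$ bumps meet the image of the right side, and the corresponding numbers $e_2\cdot w_{j,n}$ add up to $\lambda$. So $|w_{j,n}|\ge\lambda/C_N$ for some $n$. The term with this index has density at most $C/s$, and hence so does the sum. ∎

Given $z\in\mathbb R^N$ and $\Lambda\ge2$, let $P_z$ be the set of all $(x,y,\xi,\theta)$ with
$$|x-z|\le\sqrt Ns,\qquad Ls\le|x-y|\le\Lambda Ls,\qquad|\xi|=1,\qquad\theta\in\{0,1\}.$$
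The value $\theta=0$ will give $(NH)$, and $\theta=1$ will give $(SP)$.

**Lemma 5.3.** *Let $\|X\|_\alpha\le M$, $|X(z)|\ge\kappa$ and $0<t,\varepsilon\le1$. Put $Y=X+\varepsilon s^\alpha R_s$. There is an event $E_z$, which is open in the space of coefficients and involves only those $\zeta_n$ with $|sn-z|\le3\Lambda Ls$, such that*
$$\mathbb P(E_z)\le C\Lambda^N\varepsilon^{-\nu}t^{\nu-3N/\alpha}\tag{5.1}$$
*and the following holds outside $E_z$. If $\|X'\|_\alpha\le M$ and $\sup|X'-Y|\le ts^\alpha/(8L)$, then for all $(x,y,\xi,\theta)\in P_z$,*
$$\sup_{a\in\mathcal L_{Ls}}\xi\cdot[I_{X'}(x,a)-\theta I_{X'}(y,a)]\ge\Big(\frac{3t}4-C(\Lambda s)^{\alpha^2}\Big)s^{1+\alpha}.\tag{5.2}$$

*Proof.* Take the loops of Lemma 5.2 for $B=X(z)$, and set
$$\Phi_j=\xi\cdot[J(Y;x,B,a_j)-\theta J(Y;y,B,a_j)].$$
Let $E_z$ be the event that $\max_j|\Phi_j|<ts^{1+\alpha}$ at some point of $P_z$.

We have $[Y]_\alpha\le C$. Hence $|J(Y;x,B,a_j)|\le Cs^{1+\alpha}$, and moving $x$ by a distance $h$ changes $J(Y;x,B,a_j)$ by at most $Csh^\alpha$. Choose a net in $P_z$ with mesh $t^{1/\alpha}s$ in $x$ and $y$, and mesh $t$ in $\xi$. It needs at most $C\Lambda^Nt^{-3N/\alpha}$ points. On $E_z$, we have $\max_j|\Phi_j|\le Cts^{1+\alpha}$ at some point of the net.

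Fix a point of the net, and condition on the $\zeta_n$ with $|sn-x|>Ds$. Since $|x-y|\ge3Ds$, this determines the terms at $y$. By Lemma 5.2, the conditional probability that $\max_j|\Phi_j|\le Cts^{1+\alpha}$ is at most $(Ct/\varepsilon)^\nu$. This proves (5.1).

Replacing $Y$ by $X'$ changes each $\Phi_j$ by at most $ts^{1+\alpha}/4$. The matrices $X'(x)$ and $X'(y)$ differ from $B$ by at most $C(\Lambda s)^\alpha$. Substituting them for $B$ causes a further change of at most $C(\Lambda s)^{\alpha^2}s^{1+\alpha}$. Reversing a loop if necessary, we obtain (5.2). ∎

### 5.2. Openness and density

Let $\mathcal G$ be the set of $X\in\mathcal X$ that satisfy $(NH_\alpha)$ and $(SP_\alpha)$ on $\mathbb R^N$. Its members are branching by Lemma 5.1. If $\|X'-X\|_\alpha\le1$ and $a\in\mathcal L_r$, then
$$|I_{X'}(x,a)-I_X(x,a)|\le C\|X'-X\|_\alpha^{\alpha}\,r^{1+\alpha},\tag{5.3}$$
where $C$ depends only on $\|X\|_\alpha$. To see this, first change the field in $J$, using $\int a=0$, and then change the matrix $B$. Hence $\mathcal G$ is open.

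For density we use the Lovász local lemma (cf. [1]). *Suppose that each of finitely many events has probability at most $p$, and is independent of the family consisting of all but at most $d$ of the others. If $ep(d+1)\le1$, then with positive probability none of them occurs.*

Let $X^0\in\mathcal X$, with $\inf|X^0|\ge2\kappa$ and $\|X^0\|_\alpha\le M-1$. Let $s_k=\Lambda^{-k}$ with $\Lambda\ge2$. Since $\sum_ks_k^\alpha\min\{1,h/s_k\}\le C_\alpha h^\alpha$, all partial sums of $\sum_{k\ge1}s_k^\alpha R_{s_k}$ have norm at most some $C_*=C_*(N,\alpha)$, whatever the coefficients are. Fix any $\varepsilon\in(0,1]$ with $C_*\varepsilon\le\min\{\kappa,1\}$, and an integer $\nu>7N/\alpha$. Take $\Lambda=t^{-2/\alpha}$, with $t$ small.

We construct $X^k=X^{k-1}+\varepsilon s_k^\alpha R_{s_k}$ inductively. Apply Lemma 5.3 to $X^{k-1}$ at each $z\in s_k\mathbb Z^N$. Each event $E_z$ shares coefficients with at most $C\Lambda^N$ others, and
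$$C\Lambda^N\,\mathbb P(E_z)\le C\varepsilon^{-\nu}t^{\nu-7N/\alpha}.$$
For small $t$, chosen independently of $k$, the local lemma shows that every finite family of the $E_z$ can be avoided. These events are open, and the space of coefficients is compact in the product topology. We can therefore choose coefficients that avoid all of them.

The uniform limit $X'$ of the $X^k$ satisfies $\|X'-X^0\|_\alpha\le C_*\varepsilon$. Provided $t\le1/(16L)$, it also satisfies
$$\sup|X'-X^k|\le2t^2s_k^\alpha\le ts_k^\alpha/(8L).$$
For large $k$, (5.2) therefore holds at every $z\in s_k\mathbb Z^N$, with right side at least $\frac t2s_k^{1+\alpha}$. Every small $r$ lies in an interval $[Ls_k,\Lambda Ls_k]$, and every $x$ is within $\sqrt Ns_k$ of a grid point. Hence $X'\in\mathcal G$. Since $\varepsilon$ is arbitrarily small, part 1 follows.

### 5.3. Prevalence

Now let $s_k=2^{-k}$, and let $\mu$ be the law of
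$$R=\zeta+\sum_{k\ge1}k^{-2}s_k^\alpha R_{s_k}.$$
Here $\zeta$ is a constant matrix distributed like the $\zeta_n$, and all terms are independent. The coefficients of $R_{s_k}$ are taken $2^k$-periodic in each component of $n$, and are otherwise independent. The series converges in $C^\alpha$, uniformly in the coefficients. So $R$ is a continuous function on a compact product of balls, and $\mu$ has compact support.

Fix $X\in C^\alpha$, a ball $K$, $\kappa>0$ and $0<\delta<\alpha^2$. Choose $\nu$ with $\delta(\nu-3N/\alpha)>N$. Let $X^{(k)}$ be $X+R$ with the $k$th term of the series removed. The norms of $X+R$ and of all the $X^{(k)}$ are bounded by a deterministic $M$.

Condition on $X^{(k)}$, and apply Lemma 5.3 to it with
$$\Lambda=2,\qquad\varepsilon=k^{-2},\qquad t=s_k^\delta,\qquad X'=Y=X+R.$$
We do this at each $z\in s_k\mathbb Z^N$ within distance $1$ of $K$ for which $|X^{(k)}(z)|\ge\kappa$. For large $k$, the coefficients involved in one event lie in a single period, so the lemma applies. The probability that some $E_z$ occurs is at most
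$$Ck^{2\nu}s_k^{\,\delta(\nu-3N/\alpha)-N},$$
which is summable in $k$.

By the Borel–Cantelli lemma and (5.2), almost surely $X+R$ satisfies $(NH_{\alpha+\delta})$ and $(SP_{\alpha+\delta})$ on $\{x\in K:|(X+R)(x)|\ge2\kappa\}$. Taking countably many $K$, $\kappa$ and $\delta$, and using Lemma 5.1, gives the stated alternative. By (5.3), each condition with fixed constants defines a closed subset of $C^\alpha$, so the exceptional fields lie in a Borel set all of whose translates are $\mu$-null.

Finally, the range of the $\alpha$-Hölder map $X+R-\zeta$ has Hausdorff dimension at most $N/\alpha$. If $m\alpha>1$, this range is Lebesgue null in $\mathbb R^{N\times m}$, so almost surely it does not contain $-\zeta$. ∎

## 6. A Weierstrass–Heisenberg system

Definition 2.2 can be checked directly in examples. Let $W(t)=\sum_{k\ge0}\lambda^{-k\alpha}\sin(\lambda^kt)$, where $\lambda$ is so large that
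$$\frac{2\pi}{\lambda^{1-\alpha}-1}+\frac2{\lambda^\alpha-1}\le\frac12.$$
Let $g$ be any bounded $\alpha$-Hölder function on $\mathbb R^2$, and set
$$X_1=(1,0,0),\qquad X_2=\big(0,\ 1,\ W(x_1)+g(x_2,x_3)\big).$$

Given $x_1$ and $k$, some $h\in[0,2\pi\lambda^{-k}]$ changes the $k$th term of $W$ by at least $\lambda^{-k\alpha}$. By the choice of $\lambda$, the other terms together change by at most half as much. So for small $r$, there is an $h\le r/4$ with $|W(x_1+h)-W(x_1)|\ge cr^\alpha$.

For the rectangular loop with sides $h$ and $r/4$, the contributions of $g$ cancel, and
$$I_X(x,a)=\big(0,\ 0,\ \tfrac r4[W(x_1+h)-W(x_1)]\big).$$
Also, $X^T\xi=(\xi_1,\ \xi_2+(W+g)\xi_3)$, so $|\xi_3|+|X^T\xi|$ has a positive lower bound on unit vectors. Thus $X$ is uniformly $\alpha$-nonholonomic, and Theorem 1 applies. If $g=\min\{|x_3|,1\}^\alpha$, the constant control $(0,1)$ has infinitely many trajectories from the origin.

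## 7. Three extensions of the main results

### 7.1. The ball-box estimate

Set $\operatorname{Box}(x,r)=x+rX(x)\mathbb B^m+r^{1+\alpha}\mathbb B^N$. The second inclusion below is of the type proved in [15]. The first is the new one.

**Theorem 3.** *Let $X$ be uniformly $\alpha$-nonholonomic. There is a $C$ such that, for all $x$ and all small $r$,*
$$\operatorname{Box}(x,r/C)\subset\{y:T_X(x,y)\le r\}\subset\operatorname{Box}(x,Cr).$$
*A nonempty open set on which $X$ has constant rank $k$ has Hausdorff dimension $k+(N-k)(1+\alpha)$ for the metric $T_X$.*

*Proof.* The second inclusion follows from (2.4). If $y\in\operatorname{Box}(x,r)$, then by (2.4) a constant unit control brings $x$ to within $Cr^{1+\alpha}$ of $y$ in time $r$. Part 1 of Theorem 1 then gives $T_X(x,y)\le C'r$, which proves the first inclusion.

Where the rank is constantly $k$, the Lebesgue measure of $\operatorname{Box}(x,r)$ is comparable to $r^{k+(N-k)(1+\alpha)}$, locally uniformly in $x$. Lebesgue measure is thus locally Ahlfors regular for $T_X$ with this exponent, which determines the dimension. ∎

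In particular, the exponent $1/(1+\alpha)$ in Theorem 1 cannot be improved at any point where the rank is less than $N$.

### 7.2. Approximation of the dynamics

In [13], the value function is obtained as a limit along a specially chosen sequence of Lipschitz dynamics. In our setting every uniform approximation of the fields gives the same limit, provided the target is the closure of its interior.

**Theorem 4.** *Assume the hypotheses of part 3 of Theorem 1, and let $\mathcal T$ be the closure of its interior. Let $(b_j,X_j)$ be continuous data converging uniformly to $(b,X)$, and let $v_j$ be their value functions for the same $\ell$ and $\mathcal T$. Then $v_j\to v$ locally uniformly.*

*Proof.* Fix $k>0$, and set $u(x)=\limsup_{j\to\infty,\,y\to x}\min\{v_j(y),k\}$. This function is upper semicontinuous. Each $\min\{v_j,k\}$ satisfies (3.1) along all trajectories of its own system.

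Fix $x$ and a constant control. Take trajectories from a sequence of points that realizes the upper limit at $x$, and pass to a convergent subsequence. We obtain a trajectory of (2.1) from $x$ along which $u$ satisfies (3.1) for all $t\le1$. Hence $u$ is a subsolution on all of $\mathbb R^N$.

By Remark 4.1, $u$ is continuous. It vanishes on the interior of $\mathcal T$, and therefore on $\mathcal T$. Theorem 1 gives $u\le v$. Since $k$ is arbitrary, $\limsup v_j(x_j)\le v(x)$ whenever $x_j\to x$.

Conversely, nearly optimal trajectories from the $x_j$ have bounded durations and controls bounded in $L^q$. Along a subsequence, the controls converge weakly and the trajectories converge uniformly to a trajectory of (2.1) from $x$ to $\mathcal T$. Since $\ell$ is convex in $a$, the cost is lower semicontinuous under this convergence. Thus $v(x)\le\liminf v_j(x_j)$. ∎

### 7.3. Nonconvex Hamiltonians

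When the Hamiltonian depends on the gradient only through $X^TDu$, and does so coercively, convexity is unnecessary.

**Theorem 5.** *Let $X$ be $\alpha$-nonholonomic. Let $h:\mathbb R^N\times\mathbb R^m\to\mathbb R$ be uniformly continuous on $\mathbb R^N\times R\mathbb B^m$ for every $R$, and suppose that $h(x,\pi)\to+\infty$ as $|\pi|\to\infty$, uniformly in $x$. If $u$ is a bounded subsolution and $w$ is a bounded supersolution of*
$$u+h(x,X(x)^TDu)=0\quad\text{on }\mathbb R^N,$$
*then $u\le w$.*

*Proof.* By coercivity, there is an $R>0$ such that $|X(x)^Tp|\le R$ for all $x$ and all $p\in D^+u(x)$. So $u$ is a subsolution of (2.2) with $b=0$ and $\ell=(R^2+|a|^2)/2$. Since $1/(1+\alpha)>1-\alpha$, Remark 4.1 shows that $u$ is locally $\eta$-Hölder for some $\eta>1-\alpha$.

We now double the variables in the usual way. Write $\langle y\rangle=(1+|y|^2)^{1/2}$, fix $\lambda\in(0,1)$, and let $(x,y)$ maximize
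$$u(x)-w(y)-\frac{|x-y|^2}{2\varepsilon}-\lambda\langle y\rangle.$$
As $\varepsilon\to0$, these points stay bounded and $|x-y|\to0$. Put $p=(x-y)/\varepsilon$ and $p'=p-\lambda y/\langle y\rangle$. Then $p\in D^+u(x)$ and $p'\in D^-w(y)$.

Comparing with the point $(y,y)$ gives $|p|\,|x-y|\le C|x-y|^\eta$. Therefore
$$|X(y)^Tp'-X(x)^Tp|\le C|x-y|^{\alpha+\eta-1}+\lambda\sup|X|.$$
Since $|X(x)^Tp|\le R$, the two viscosity inequalities give
$$\limsup_{\varepsilon\to0}\,[u(x)-w(y)]\le\omega(\lambda),$$
where the modulus $\omega$ does not depend on $\lambda$. Hence $u(z)-w(z)\le\lambda\langle z\rangle+\omega(\lambda)$ for every $z$. Let $\lambda\to0$. ∎
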